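# Minimax Causality Testing for High Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding which of two high dimensional variables causes the other is a basic problem of causal inference. The trace method, and the nonlinear variants introduced by Jambulapati et al. (2023), decide it by evaluating a functional of the covariance matrices. We ask which functional is best when nothing is known about the spectrum of the cause, and we answer this exactly for invertible linear mechanisms without noise. One should name as the cause the variable whose ordered covariance eigenvalues give the smaller value of $\prod_{i<j}\lambda_i/\lambda_j$. With $n$ samples in dimension $n$, this test is exactly minimax for every mechanism that is not a scaled isometry, even among tests that are given the mechanism and the true covariances. We find its error exponent in closed form. For mechanisms with a bounded, nondegenerate limiting spectrum the exponent has order $n^2$, whereas that of every Schatten trace estimator is $O(n)$. We also prove finite-sample guarantees for fewer samples than dimensions and for small noise.

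## 1 Introduction

A statistical relation between two variables does not by itself say which one is the cause. One way to break the symmetry is to postulate that the distribution of the cause is chosen independently of the mechanism that produces the effect. In high dimensions this postulate has testable consequences even for Gaussian data and a linear, deterministic mechanism. This paper determines the best test in that case.

Let $X,Y\in\mathbb R^n$ satisfy $Y=AX$ with $A$ invertible, so that $X=A^{-1}Y$ fits the data equally well. Janzing et al. (2009) model independence by giving the covariance of the cause a Haar-distributed eigenbasis. Their *Trace Method* checks whether $\tau_n(A\Sigma_{XX}A^\top)\approx\tau_n(AA^\top)\tau_n(\Sigma_{XX})$, where $\tau_n$ is the normalized trace. Jambulapati et al. (2023) sharpened the concentration bound behind the method and extended it to the family
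$$
\Delta^{(p)}_{X\to Y}:=\log\frac{\tau_n\big((A\Sigma_{XX}A^\top)^p\big)}{\mathbb E_{U\sim O(n)}\,\tau_n\big((AU\Sigma_{XX}U^\top A^\top)^p\big)},\qquad p\ge1 .
$$
They suggested that these estimators may help when the covariance eigenvalues are far from uniform. This leads to a question: *which functional should one use if the spectrum of the cause can be arbitrary, and how small can the error probability be made?* The existing theory analyzes particular statistics. Besserve et al. (2018) allow general contrasts, but we know of no published optimality result.

The answer lies outside the family $\Delta^{(p)}$. For a positive semidefinite matrix $M$ with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, put
$$
\Gamma(M):=\sum_{i<j}\log\frac{\lambda_i}{\lambda_j}.
$$
Up to normalization, this is Gini's mean difference of the log-eigenvalues. From the empirical covariances we form the *Gini Delta estimator*
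$$
\Delta^{\Gamma}_{X\to Y}:=\Gamma(C_{YY})-\Gamma(C_{XX}).\tag{1.1}
$$
The *Gini test* answers $X\to Y$ if (1.1) is positive and $Y\to X$ if it is negative. It needs no regression and no tuning parameter.

Our first main result (Theorem 2.2) is that, with $n$ samples, this test is exactly minimax over the spectrum of the cause. This holds in every dimension, and for every $A$ that is not a multiple of an orthogonal matrix. Knowing $A$ and the true covariances would not lower the worst-case error at all.

Our second main result (Theorem 2.7) evaluates the minimax error $R^*(A)$. If $\beta_i$ are the eigenvalues of $A^\top A$, then
$$
\frac{e^{-\mathcal I}}{5+8\mathcal I}\le R^*(A)\le\frac12e^{-(1-1/n)\mathcal I},\qquad
\mathcal I=\frac12\sum_{i<j}\log\frac{\beta_i-\beta_j}{\sqrt{\beta_i\beta_j}\,\log(\beta_i/\beta_j)},
$$
where equal eigenvalues contribute zero. Every pair of distinct eigenvalues adds to the exponent, which is therefore typically of order $n^2$. In contrast, for well-conditioned $A$, the worst-case error of $\Delta^{(p)}$ is at least $e^{-O(n)}$ for every $p$ (Theorem 2.10).

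Zscheischler et al. (2011) adapted the trace method to $T<n$ samples. Their guarantees are asymptotic, take $T$ proportional to $n$, and rely on simulation for significance. Jambulapati et al. (2023) proposed a ridge estimator for noisy data and left finite-sample guarantees for it open. For the estimator (1.1) we give an explicit significance bound at every sample size, consistency once $T\gg n^{1/3}$, and a finite-sample bound under small noise (Theorems 3.1 and 3.2).

Several ingredients have antecedents. That the effect is more anisotropic than the cause was observed by Janzing et al. (2009) and Daniušis et al. (2010), who measure anisotropy by relative entropy. Our lower bound is an invariance argument of Hunt–Stein type. In covariance estimation, weights linear in the index appear in the triangular minimax estimator of James & Stein (1961), and Dey & Srinivasan (1985) transfer them to ordered eigenvalues. The computation of the exponent draws on the theory of spherical functions, as explained in Remark 2.9.

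Section 2 proves the minimax theorem, computes the exponent and makes the comparison with $\Delta^{(p)}$. Section 3 treats small samples and noise. Section 4 works out examples.

## 2 Gini Method for Causality

### 2.1 Exact Minimax Results

We use the model of Jambulapati et al. (2023), with zero mean and, until Theorem 3.2, no noise.

**Definition 2.1 (Linear causal model).** Fix $n\ge2$ and an invertible $A\in\mathbb R^{n\times n}$. Let $\Lambda=\mathrm{diag}(\gamma_1,\dots,\gamma_n)$ with $\gamma_1\ge\dots\ge\gamma_n>0$, and let $U$ be Haar-distributed on $O(n)$. Given $U$, draw $T$ independent pairs in one of two ways.

- Under $P^{\to}_\Lambda$, $X_t\sim N(0,U\Lambda U^\top)$ and $Y_t=AX_t$.
- Under $P^{\leftarrow}_\Lambda$, $Y_t\sim N(0,U\Lambda U^\top)$ and $X_t=A^{-1}Y_t$.

A *test* $\psi$ is a possibly randomized function of the samples, of $A$, and of the true covariances $\Sigma_{XX},\Sigma_{YY}$. Its *risk* is
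$$
R(\psi,A):=\sup_\Lambda\max\big\{P^\to_\Lambda(\psi\ne X\to Y),\;P^\leftarrow_\Lambda(\psi\ne Y\to X)\big\},
$$
and the *minimax risk* is $R^*(A):=\inf_\psi R(\psi,A)$.

We write $C_{XX}=\frac1T\sum_tX_tX_t^\top$, and similarly for other variables. Let $B=A^\top A$ have eigenvalues $\beta_1\ge\dots\ge\beta_n$. We call $A$ *anisotropic* if $\beta_1>\beta_n$. Otherwise the two families of distributions coincide and there is nothing to test.

For a positive definite $M$, let $M_{[k]}$ be its upper left $k\times k$ corner, with $\det M_{[0]}=1$. Define vectors $x(M),h(M),\rho\in\mathbb R^n$ by
$$
x_k(M)=\log\lambda_k(M),\qquad h_k(M)=\log\frac{\det M_{[k]}}{\det M_{[k-1]}},\qquad\rho_k=n+1-2k .
$$
Then $\Gamma(M)=\langle\rho,x(M)\rangle$. The analysis turns on the random variables
$$
h_A:=h(U^\top BU),\qquad L_A:=\langle\rho,h_A\rangle ,
$$
whose laws depend only on the singular values of $A$.

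**Theorem 2.2.** *Let $A$ be anisotropic and $T\ge n$. The Gini test $\psi_\Gamma$ is minimax, and*
$$
R(\psi_\Gamma,A)=R^*(A)=\Pr(L_A<0)=\tfrac12\,\mathbb E\min\{1,e^{-L_A/2}\}.
$$

The idea is that $L_A$ plays two roles. It is a lower bound for $\Delta^\Gamma_{X\to Y}$ whatever the spectrum, and $L_A/2$ is the limiting log-likelihood ratio under a least favorable prior on the spectrum. We establish these facts in turn, using the summation by parts
$$
\langle\rho,z\rangle=2\sum_{k=1}^{n-1}(z_1+\dots+z_k)-(n-1)(z_1+\dots+z_n).\tag{2.1}
$$

**Lemma 2.3.** *Let $M$ be positive definite and $N=\Lambda^{1/2}M\Lambda^{1/2}$. Then*
$$
\Gamma(N)-\Gamma(\Lambda)\ge\langle\rho,h(M)\rangle .
$$
*Moreover, $x(N)-x(\Lambda)\to h(M)$ as $\min_i\gamma_i/\gamma_{i+1}\to\infty$, uniformly for $M$ in a compact set of positive definite matrices.*

*Proof.* For every $k$,
$$
\gamma_1\cdots\gamma_k\det M_{[k]}=\det N_{[k]}\le\lambda_1(N)\cdots\lambda_k(N)\le\sum_{|J|=k}\det M_{J,J}\prod_{j\in J}\gamma_j .
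$$
The first inequality is Cauchy interlacing, and it is an equality for $k=n$. The second holds because the sum of the principal $k\times k$ minors of $N$ is the $k$th elementary symmetric function of its eigenvalues.

The first inequality and (2.1) give the first claim. As the ratios $\gamma_i/\gamma_{i+1}$ grow, the term $J=\{1,\dots,k\}$ dominates the sum. Hence every partial sum of $x(N)-x(\Lambda)$ converges to the corresponding partial sum of $h(M)$. ∎

We now define the prior. For $s>0$, draw $x(\Lambda)$ uniformly from the cube
$$
K_s=\{x\in\mathbb R^n:\ |x_i+3si|\le s\text{ for all }i\},
$$
on which $x_i-x_{i+1}\ge s$. Let $\mathbb P_s^\to$ and $\mathbb P_s^\leftarrow$ be the resulting laws of $\Sigma_{XX}$ in the two causal directions.

**Lemma 2.4.** *For every invertible $A$,*
$$
\lim_{s\to\infty}\int\min\{d\mathbb P_s^\to,d\mathbb P_s^\leftarrow\}=\mathbb E\min\{1,e^{-L_A/2}\},\tag{2.2}
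$$
*and for every bounded measurable $f$,*
$$
\mathbb E\big[f(h_A)\,e^{-L_A/2}\big]=\mathbb E f(-h_{A^{-1}}).\tag{2.3}
$$

*Proof.* We use two standard Jacobian formulas (Muirhead, 1982, Chapters 2 and 3). The measure $d\mu=(\det\Sigma)^{-(n+1)/2}d\Sigma$ on positive definite matrices is invariant under $\Sigma\mapsto A\Sigma A^\top$. In the coordinates $\Sigma=U\,\mathrm{diag}(e^{x_i})\,U^\top$ with $x_1>\dots>x_n$, it is a constant multiple of $V(x)\,dx\,dU$, where
$$
V(x)=\prod_{i<j}2\sinh\frac{x_i-x_j}2=e^{\langle\rho,x\rangle/2}\prod_{i<j}\big(1-e^{-(x_i-x_j)}\big).
$$
Thus $\mathbb P_s^\to$ has $\mu$-density $q(\Sigma)\propto\mathbf 1\{x(\Sigma)\in K_s\}/V(x(\Sigma))$. By invariance, $\mathbb P_s^\leftarrow$ has $\mu$-density $q(A\Sigma A^\top)$.

Put $\delta(\Sigma)=x(A\Sigma A^\top)-x(\Sigma)$. The min-max principle gives $\|\delta\|_\infty\le\|\log B\|$. Let $G_s$ be the set where both densities are positive. For large $s$, each of the two laws gives it probability at least $(1-\|\log B\|/s)^n$, which tends to one. Uniformly on $G_s$,
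$$
\frac{d\mathbb P_s^\leftarrow}{d\mathbb P_s^\to}=\frac{V(x(\Sigma))}{V(x(A\Sigma A^\top))}=(1+o(1))\,e^{-\langle\rho,\delta\rangle/2}.\tag{2.4}
$$

The matrices $AU\Lambda U^\top A^\top$ and $\Lambda^{1/2}U^\top BU\Lambda^{1/2}$ have the same eigenvalues. So by Lemma 2.3, $\delta$ converges in law to $h_A$ under $\mathbb P_s^\to$. In the same way it converges in law to $-h_{A^{-1}}$ under $\mathbb P_s^\leftarrow$.

Since $\delta$ is bounded, (2.4) now gives (2.2). For continuous $f$, we obtain (2.3) by computing the limit of $\int_{G_s}f(\delta)\,d\mathbb P_s^\leftarrow$ once through (2.4) and once directly. This identifies two finite measures, so (2.3) extends to bounded measurable $f$. ∎

**Lemma 2.5.** *The variables $L_A$ and $L_{A^{-1}}$ have the same law. If $A$ is anisotropic, then $\Pr(L_A=0)=0$.*

*Proof.* Let $\Pi$ be the permutation matrix that reverses the coordinates. Jacobi's identity for complementary minors gives
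$$
\det(\Pi M^{-1}\Pi)_{[k]}=\det M_{[n-k]}/\det M .
$$
Hence $h_k(\Pi M^{-1}\Pi)=-h_{n+1-k}(M)$, and so $\langle\rho,h(\Pi M^{-1}\Pi)\rangle=\langle\rho,h(M)\rangle$. For $M=U^\top BU$, the matrix $\Pi M^{-1}\Pi$ is a Haar conjugate of $B^{-1}$, which has the same spectrum as $A^{-\top}A^{-1}$. This proves the first claim.

Changing the sign of a column of $U$ does not change $h_A$, so we may take $U\in SO(n)$. On this connected manifold $L_A$ is real analytic. It equals $\Gamma(B)>0$ when $U$ diagonalizes $B$ in decreasing order. Its zero set is therefore null. ∎

*Proof of Theorem 2.2.* By (2.3) and Lemma 2.5,
$$
\mathbb E\big[e^{-L_A/2}\mathbf 1\{L_A>0\}\big]=\Pr(L_{A^{-1}}<0)=\Pr(L_A<0).
$$
It follows that $\mathbb E\min\{1,e^{-L_A/2}\}=2\Pr(L_A<0)$.

We next bound the risk of the Gini test. Under $P^\to_\Lambda$, the matrix $C_{XX}$ is almost surely positive definite and its law is invariant under orthogonal conjugation. It is therefore distributed as $W\hat\Lambda W^\top$, where $\hat\Lambda$ holds its ordered eigenvalues and $W$ is an independent Haar matrix. Since $C_{YY}=AC_{XX}A^\top$, Lemma 2.3 gives
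$$
\Delta^\Gamma_{X\to Y}=\Gamma(\hat\Lambda^{1/2}W^\top BW\hat\Lambda^{1/2})-\Gamma(\hat\Lambda)\ \ge\ \langle\rho,h(W^\top BW)\rangle .\tag{2.5}
$$
The right side has the law of $L_A$, so the error probability is at most $\Pr(L_A\le0)$. Under $P^\leftarrow_\Lambda$ it is likewise at most $\Pr(L_{A^{-1}}\le0)$. By Lemma 2.5, $R(\psi_\Gamma,A)\le\Pr(L_A<0)$.

Finally, let $\psi$ be any test. Given $\Sigma_{XX}$, its other inputs have the same law in both directions. When $\Lambda$ is drawn from the prior, its two error probabilities therefore sum to at least $\int\min\{d\mathbb P_s^\to,d\mathbb P_s^\leftarrow\}$. Letting $s\to\infty$ in (2.2) gives $2R(\psi,A)\ge2\Pr(L_A<0)$. ∎

The upper bound used only that $C_{XX}$ has full rank and a conjugation-invariant law. It therefore also holds for heavy-tailed or dependent samples, provided they are rotated by an independent Haar matrix.

Among scale-invariant linear functions of the log-eigenvalues, the weights $\rho$ are the only optimal choice.

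**Proposition 2.6.** *Let $A$ be anisotropic, and let $w\neq0$ satisfy $\sum_iw_i=0$. The test based on the sign of $\langle w,x(\Sigma_{YY})-x(\Sigma_{XX})\rangle$ has risk larger than $R^*(A)$ unless $w$ is a positive multiple of $\rho$.*

*Proof.* By the convexity theorem of Kostant (1973), the range of $U\mapsto h(U^\top BU)$ is the convex hull of the permutations of $x(B)$. Within the hyperplane $\sum_ih_i=\log\det B$, this polytope contains a neighborhood of the point with equal coordinates. As in Lemma 2.5, it follows that $\langle w,h_A\rangle\ne0$ almost surely. If $w$ is not a positive multiple of $\rho$, it also follows that the open event $\{\langle w,h_A\rangle<0<L_A\}$ is nonempty.

Let all the ratios $\gamma_i/\gamma_{i+1}$ tend to infinity. By Lemma 2.3 and (2.3), twice the risk is at least
$$
\Pr(\langle w,h_A\rangle<0)+\Pr(\langle w,h_{A^{-1}}\rangle<0)
=\mathbb E\big[\mathbf 1\{\langle w,h_A\rangle<0\}+e^{-L_A/2}\mathbf 1\{\langle w,h_A\rangle>0\}\big].
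$$
The integrand is almost surely at least $\min\{1,e^{-L_A/2}\}$, and it is strictly larger on the event above. ∎

### 2.2 The error exponent

We now evaluate the minimax risk. Define
$$
\phi(t):=\log\frac{\sinh(t/2)}{t/2}=\sum_{j\ge1}\log\Big(1+\frac{t^2}{4\pi^2j^2}\Big),\qquad
\mathcal I(B):=\frac12\sum_{i<j}\phi(\log\beta_i-\log\beta_j).\tag{2.6}
$$
This agrees with the formula for $\mathcal I$ in the introduction.

**Theorem 2.7.** *For every $n\ge2$ and every anisotropic $A$, with $\mathcal I=\mathcal I(B)$,*
$$
\frac{e^{-\mathcal I}}{5+8\mathcal I}\ \le\ R^*(A)\ \le\ \frac12\,e^{-(1-1/n)\mathcal I}.
$$

Along any sequence of mechanisms, the direction can thus be recovered uniformly in $\Lambda$ if and only if $\mathcal I\to\infty$. If also $n\to\infty$, then $\log(1/R^*)\sim\mathcal I$. In particular, suppose that the $\beta_i$ stay in a compact subset of $(0,\infty)$ and that their empirical law converges to $\pi_B$. Then
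$$
\frac1{n^2}\log R^*(A)\longrightarrow-\frac14\iint\phi\big(\log(s/t)\big)\,d\pi_B(s)\,d\pi_B(t).
$$

The proof compares the nonlinear quantity $L_A$ with a *linear* trace statistic of $\log B$, namely
$$
S:=\mathsf{Tr}\big(D\,U^\top(\log B)\,U\big),\qquad D=\mathrm{diag}(\rho).
$$

We need the Dixon–Anderson formula (Forrester, 2010, Chapter 4; Mergny & Potters, 2020, Eq. (43)). Take a Haar conjugate of a real symmetric matrix with distinct eigenvalues. The spectra of its corners of sizes $n,n-1,\dots,1$ form a Markov chain. Given the spectrum $x_1>\dots>x_k$ at size $k$, the spectrum $y$ at size $k-1$ has density
$$
p_k(y\mid x)=c_k\prod_{i<j}(y_i-y_j)\prod_{i,j}|x_i-y_j|^{-1/2}\tag{2.7}
$$
on the region $x_1>y_1>x_2>\dots>y_{k-1}>x_k$, where $c_k$ depends only on $k$.

**Lemma 2.8.** *For every invertible $A$ and every continuous $f\ge0$,*
$$
e^{-\mathcal I}\,\mathbb Ef(S)\ \le\ \mathbb E\big[f(L_A)\,e^{-L_A/4}\big]\ \le\ e^{-(1-1/n)\mathcal I}\,\mathbb Ef(S).
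$$

*Proof.* By continuity we may assume that the $\beta_i$ are distinct. Consider interlacing arrays $(x^{(k)})_{k\le n}$ with $x^{(k)}\in\mathbb R^k$ and top row $x^{(n)}=x(B)$. Let $\mathbb M$ be the law of the log-eigenvalues of the corners of $U^\top BU$. Let $\mathbb A$ be the law of the eigenvalues of the corners of $U^\top(\log B)U$. Put
$$
t_k=\sum_ix^{(k)}_i,\qquad\ell=2\sum_{k<n}t_k-(n-1)t_n,\qquad\Phi_k=\sum_{i<j}\phi\big(x_i^{(k)}-x_j^{(k)}\big).
$$
By (2.1), $\ell$ has the law of $L_A$ under $\mathbb M$ and the law of $S$ under $\mathbb A$. Also $\Phi_1=0$ and $\Phi_n=2\mathcal I$.

We first compute $d\mathbb M/d\mathbb A$. Insert the identity $|e^a-e^b|=|a-b|\,e^{(a+b)/2+\phi(a-b)}$ into (2.7). With $x=x^{(k)}$ and $y=x^{(k-1)}$, and including the Jacobian $e^{t_{k-1}}$ of $y\mapsto e^y$, we obtain
$$
\log\frac{p_k(e^y\mid e^x)\,e^{t_{k-1}}}{p_k(y\mid x)}=\frac k4t_{k-1}-\frac{k-1}4t_k+\Phi_{k-1}-\frac12\sum_{i,j}\phi(x_i-y_j).\tag{2.8}
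$$
For a finitely supported signed measure $\sigma$, let $\mathcal E(\sigma)=\iint\phi(a-b)\,d\sigma(a)\,d\sigma(b)$. Define
$$
\sigma_k=\sum_i\delta_{x_i^{(k)}}-\sum_j\delta_{x_j^{(k-1)}},\qquad1\le k\le n .
$$
Each $\sigma_k$ has total mass one, and $\mathcal E(\sigma_1)=0$. The last two terms of (2.8) equal $\frac14\mathcal E(\sigma_k)-\frac12(\Phi_k-\Phi_{k-1})$. Summing over $k=2,\dots,n$ gives
$$
\log\frac{d\mathbb M}{d\mathbb A}=\frac\ell4-\mathcal I+\frac14\sum_{k=1}^n\mathcal E(\sigma_k).
$$
It therefore suffices to prove that every interlacing array satisfies
$$
0\le\sum_{k=1}^n\mathcal E(\sigma_k)\le\frac{4\mathcal I}n.\tag{2.9}
$$

For the lower bound, note that $\phi(0)=\phi'(0)=0$ and $\phi''(t)=t^{-2}-\frac14\sinh^{-2}(t/2)>0$. For $a<b$ we have $\phi(b-a)=\iint_{a\le u<v<b}\phi''(v-u)\,du\,dv$. Consequently
$$
\mathcal E(\sigma_k)=2\iint_{u<v}\phi''(v-u)\;\sigma_k\big((-\infty,u]\big)\;\sigma_k\big((v,\infty)\big)\,du\,dv .
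$$
By interlacing, $\sigma_k$ gives every half-line mass $0$ or $1$. So $\mathcal E(\sigma_k)\ge0$.

For the upper bound, combine the series in (2.6) with
$$
\log(1+t^2/a^2)=2\int_0^\infty(1-\cos\zeta t)\,e^{-a\zeta}\,\frac{d\zeta}\zeta .
$$
This writes $\phi$ as a positive mixture of the functions $1-\cos\zeta t$. If $\sigma$ has total mass zero, each of them contributes $-\big|\int e^{\mathrm i\zeta a}d\sigma(a)\big|^2$, so $\mathcal E(\sigma)\le0$. The average $\bar\sigma=\frac1n\sum_k\sigma_k$ telescopes to $\frac1n\sum_i\delta_{\log\beta_i}$. Since $\mathcal E$ is a quadratic form,
$$
\sum_k\mathcal E(\sigma_k)=n\,\mathcal E(\bar\sigma)+\sum_k\mathcal E(\sigma_k-\bar\sigma)\le n\,\mathcal E(\bar\sigma)=\frac{2\Phi_n}n=\frac{4\mathcal I}n .
$$
This proves (2.9). ∎

We also need a second moment identity. Write $H_0$ for the traceless part of a symmetric matrix $H$. The group $O(n)$ acts irreducibly on traceless symmetric matrices, a space of dimension $(n-1)(n+2)/2$. By Schur's lemma, every traceless symmetric $G$ satisfies
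$$
\mathbb E\big[\mathsf{Tr}(GU^\top HU)^2\big]=\frac{2\,\|G\|_F^2\,\|H_0\|_F^2}{(n-1)(n+2)}.\tag{2.10}
$$

*Proof of Theorem 2.7.* Theorem 2.2 says that $2R^*=\mathbb E\big[e^{-|L_A|/4}e^{-L_A/4}\big]$. By Lemma 2.8,
$$
e^{-\mathcal I}\,\mathbb Ee^{-|S|/4}\le2R^*\le e^{-(1-1/n)\mathcal I}.
$$
It remains to bound $\mathbb Ee^{-|S|/4}$ from below. Let $\omega^2=\sum_{i<j}\log^2(\beta_i/\beta_j)=n\|(\log B)_0\|_F^2$. Since $\|D\|_F^2=n(n^2-1)/3$, identity (2.10) gives $\mathbb ES^2\le\frac23\omega^2$.

Let $O_\theta$ rotate each coordinate plane $(e_k,e_{n+1-k})$, $k\le n/2$, by the angle $\theta$. Because $\rho_{n+1-k}=-\rho_k$, we have $O_\theta DO_\theta^\top=D\cos2\theta+D'\sin2\theta$ for a fixed matrix $D'$. Replacing $U$ by $UO_\theta$ with $\theta$ uniform does not change the law of $S$. So $S$ has the law of $r\sin\Theta$, where $r\ge0$ and $\Theta$ is an independent uniform angle. In particular $\mathbb Er^2=2\,\mathbb ES^2\le\frac43\omega^2$.

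Using $\sin u\le u$, then $(1-e^{-z})/z\ge1/(1+z)$, and then Jensen's inequality, we get
$$
\mathbb Ee^{-|S|/4}\ge\mathbb E\,\frac2\pi\int_0^{\pi/2}e^{-ru/4}\,du\ge\mathbb E\,\frac1{1+\pi r/8}\ge\frac1{1+\omega/2}.
$$
Hence $R^*\ge e^{-\mathcal I}/(2+\omega)$.

By (2.6), $z\mapsto\phi(\sqrt z)$ is concave and vanishes at zero, so it is subadditive. This gives $\phi(\omega)\le2\mathcal I$. On the other hand, $\phi(\omega)\ge\log\cosh(\omega/4)\ge\omega/4-\log2$. Therefore $2+\omega\le5+8\mathcal I$. ∎

**Remark 2.9.** In the language of Helgason (1984), $e^{-L_A/2}$ is the Poisson kernel of the flag manifold, (2.3) is its classical change of variables, and $\Xi=\mathbb Ee^{-L_A/4}$ is Harish-Chandra's spherical function. Over the complex numbers, the analogue of Lemma 2.8 is an identity that follows from the formulas of Gelfand–Naimark and Harish-Chandra. Over the reals, Duistermaat (1984) gave a linearization with an implicit amplitude, and Anker (1987) determined $\Xi$ up to constants depending on $n$. Interlacing integrals for spherical functions are also known; see Mergny & Potters (2020). The step we add is (2.9), which makes the comparison explicit and uniform in the dimension.

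### 2.3 Comparison with nonlinear trace functionals

Let $\psi_p$ be the test that prefers the direction with the larger value of $\Delta^{(p)}$, computed from the true covariances and the matrices $A$ and $A^{-1}$. Let $u$ be uniform on the unit sphere, and put
$$
\theta_p=\left(\frac{\mathbb E(u^\top Bu)^p}{\mathbb E(u^\top B^{-1}u)^p}\right)^{1/(2p)}.
$$

**Theorem 2.10.** *For every anisotropic $A$ and every $p\ge1$,*
$$
R(\psi_p,A)\ \ge\ \max\big\{\Pr(u^\top Bu<\theta_p),\ \Pr(u^\top B^{-1}u<1/\theta_p)\big\}\ \ge\ \frac12\Big(\frac{\beta_n}{\tau_n(B)}\Big)^{n/2}.
$$

*Proof.* Take the power law $\gamma_i=i^{-\alpha}$ and let $\alpha\to\infty$. Under $P_\Lambda^\to$ we have $\Sigma_{XX}\to uu^\top$, where $u$ is the first column of $U$. Hence
$$
\Delta^{(p)}_{X\to Y}\to\log\frac{(u^\top Bu)^p}{\mathbb E(u^\top Bu)^p},\qquad\Delta^{(p)}_{Y\to X}\to\log\frac{(u^\top Bu)^{-p}}{\mathbb E(u^\top B^{-1}u)^p}.
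$$
The difference tends to $2p\log(u^\top Bu/\theta_p)$. Fatou's lemma, together with the same argument under $P_\Lambda^\leftarrow$, gives the first inequality.

The vector $v=B^{-1/2}u/\|B^{-1/2}u\|$ is distributed as the direction of a $N(0,B^{-1})$ vector. It therefore has density $g(v)=(\det B)^{1/2}(v^\top Bv)^{-n/2}$ with respect to the uniform law. It also satisfies $v^\top Bv=1/(u^\top B^{-1}u)$. Since $u^\top Bu$ has no atoms, the two probabilities in the statement sum to
$$
\mathbb E\big[\mathbf 1\{u^\top Bu<\theta_p\}+g(u)\mathbf 1\{u^\top Bu>\theta_p\}\big]\ge\mathbb E\Big(\frac{\beta_n}{u^\top Bu}\Big)^{n/2}\ge\Big(\frac{\beta_n}{\tau_n(B)}\Big)^{n/2}.
$$
The last step is Jensen's inequality. ∎

The proof explains the gap between $n$ and $n^2$. On a steep spectrum, $\Delta^{(p)}$ sees only the top eigenvector of the cause, which has $n-1$ degrees of freedom. The Gini estimator uses the whole eigenbasis, which has $n(n-1)/2$.

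## 3 Gini Delta Estimator with Few Samples and Noise

The estimator (1.1) is defined for any $T\ge2$, since $\Gamma$ involves only nonzero eigenvalues. Algorithm 1 adds a tolerance $\xi$ to the Gini test.

> **Algorithm 1: Causality testing with the Gini Delta estimator**
>
> **Input:** samples $(X_t,Y_t)$ for $t=1,\dots,T$, and a tolerance $\xi\ge0$.
>
> 1. Set $r=\min\{T,n\}$ and compute the $r$ largest eigenvalues of $C_{XX}$ and of $C_{YY}$.
> 2. Set $\Delta^\Gamma_{X\to Y}=\sum_{i=1}^r(r+1-2i)\log\big(\lambda_i(C_{YY})/\lambda_i(C_{XX})\big)$.
> 3. Return $X\to Y$ if $\Delta^\Gamma_{X\to Y}>\xi$, and $Y\to X$ if $\Delta^\Gamma_{X\to Y}<-\xi$. Otherwise abstain.

### 3.1 Theoretical Properties of $\Delta^\Gamma_{X\to Y}$

We state the results for the direction $X\to Y$. The other direction follows by replacing $A$ with $A^{-1}$.

**Theorem 3.1.** *Under $P^\to_\Lambda$, for every invertible $A$ and every $\Lambda$, the following hold.*

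*(a) For every $T\ge2$, $\mathbb E\exp(-\Delta^\Gamma_{X\to Y}/2)\le1$. In particular, Algorithm 1 returns the wrong direction with probability at most $e^{-\xi/2}$.*

*(b) Let $\nu=\big(\tau_n(B^2)-\tau_n(B)^2\big)/\|B\|^2$. There is a universal constant $c>0$ such that, for $2\le T<n$,*
$$
\Pr\big(\Delta^\Gamma_{X\to Y}\le0\big)\le3\exp(-c\,\nu\,T^3/n).
$$

*Proof.* The matrix $C_{XX}$ is distributed as $Q\hat\Lambda Q^\top$, where $\hat\Lambda$ holds its $r$ nonzero eigenvalues and $Q$ consists of $r$ columns of an independent Haar matrix. Put $M=Q^\top BQ$. The nonzero eigenvalues of $C_{YY}$ are those of $\hat\Lambda^{1/2}M\hat\Lambda^{1/2}$. Lemma 2.3 in dimension $r$ gives
$$
\Delta^\Gamma_{X\to Y}\ge L:=\sum_{k=1}^r(r+1-2k)\,h_k(M).
$$
The law of $M$ is invariant under conjugation by $O(r)$. Given the spectrum of $M$, Lemmas 2.4 and 2.8 therefore apply to $L$ in dimension $r$. Taking $f=1$ in (2.3) gives $\mathbb Ee^{-L/2}=1$, and (a) follows by Markov's inequality.

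For (b), rescale so that $\|B\|=1$. Markov's inequality and Lemma 2.8 give
$$
\Pr(L\le0)\le\mathbb Ee^{-L/4}\le\mathbb Ee^{-\mathcal I(M)/2}.
$$
The eigenvalues $m_i$ of $M$ lie in $(0,1]$, so $|\log m_i-\log m_j|\ge|m_i-m_j|$. By (2.6), $\phi(t)$ increases and $\phi(t)/t^2$ decreases in $|t|$. Since $\phi(1)>1/25$, we obtain
$$
\mathcal I(M)\ge\frac1{50}\sum_{i<j}(m_i-m_j)^2=\frac{T}{50}F^2,\qquad F:=\|M-\tau_T(M)I\|_F .
$$
Sum (2.10) over an orthonormal basis of the traceless symmetric $T\times T$ matrices, padded with zeros. This gives
$$
a^2:=\mathbb EF^2=\frac{(T-1)(T+2)}{(n-1)(n+2)}\,n\nu\ge\frac{\nu T^2}{2n}.
$$

Because $T<n$, we may take the Haar matrix in $SO(n)$, and $F$ is a $2$-Lipschitz function of it in Frobenius norm. A $K$-Lipschitz function on $SO(n)$ deviates from its mean with sub-Gaussian norm $O(K/\sqrt n)$ (Vershynin, 2018, Theorem 5.2.7). Since $|a-\mathbb EF|\le(\mathrm{Var}\,F)^{1/2}$, the sub-Gaussian norm of $F-a$ is also $O(1/\sqrt n)$. Hence $\Pr(F\le a/2)\le2e^{-c'na^2}$ for a universal $c'>0$, and
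$$
\Pr(L\le0)\le\mathbb Ee^{-TF^2/100}\le2e^{-c'na^2}+e^{-Ta^2/400}.
$$
The claim follows from $na^2\ge Ta^2\ge\nu T^3/(2n)$. ∎

Thus $\xi=2\log(1/\alpha)$ gives significance level $\alpha$ without simulation. For $\nu$ bounded away from zero, the Gini test is consistent once $T/n^{1/3}\to\infty$, whatever the spectrum of the cause.

We next allow noise, with no independence assumption.

**Theorem 3.2.** *Let $X_t$ be as under $P^\to_\Lambda$, let $Y_t=AX_t+E_t$ for arbitrary random vectors $E_t$, and let $T\ge n$. For $0\le\eta<1$, let $\Omega$ be the event $C_{EE}\preceq\eta^2AC_{XX}A^\top$. Then Algorithm 1 fails to return $X\to Y$ with probability at most*
$$
\Pr(\Omega^c)+\exp\Big(-\big(1-\tfrac1n\big)\mathcal I(B)+\frac{n^2}8\log\frac{1+\eta}{1-\eta}+\frac\xi4\Big).
$$

*Proof.* Put $N=AC_{XX}A^\top$. On $\Omega$, the triangle inequality in $\mathbb R^T$ gives $(1-\eta)^2N\preceq C_{YY}\preceq(1+\eta)^2N$. All coordinates of $x(C_{YY})-x(N)$ then lie in one interval of length $2\log\frac{1+\eta}{1-\eta}$. The entries of $\rho$ sum to zero, and its positive entries sum to at most $n^2/4$. Hence
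$$
\Gamma(C_{YY})\ge\Gamma(N)-\frac{n^2}2\log\frac{1+\eta}{1-\eta}.
$$
By (2.5), $\Gamma(N)-\Gamma(C_{XX})$ stochastically dominates $L_A$. Markov's inequality and Lemma 2.8 give $\Pr(L_A\le z)\le e^{z/4-(1-1/n)\mathcal I}$. Take $z=\xi+\frac{n^2}2\log\frac{1+\eta}{1-\eta}$. ∎

**Remark 3.3.** Some restriction on the noise is necessary for this estimator. Isotropic noise pulls the eigenvalues of $\Sigma_{YY}$ together, and $\Gamma(\Sigma_{YY})\to0$ as its variance grows.

## 4 Examples

The following figures come from the formulas above, not from simulation. The last two examples use $\phi(\log4)=\log\frac{3}{4\log2}\approx0.0788$.

**Dimension two.** Here $L_A<0$ means $u^\top Bu<\sqrt{\det B}$, where $u$ is the first column of $U$. Theorem 2.2 gives
$$
R^*(A)=\frac2\pi\arctan\big((\beta_2/\beta_1)^{1/4}\big).
$$

**One coordinate is doubled.** Let $A=\mathrm{diag}(2,1,\dots,1)$. By Theorem 2.10, every $\psi_p$ has risk at least $\frac12(1+3/n)^{-n/2}>0.11$ in every dimension. Here $\mathcal I\approx0.0394\,(n-1)$, so the risk of the Gini test decays exponentially in $n$.

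**Half of the coordinates are doubled.** Take $n=40$, the dimension used in the experiments of Jambulapati et al. (2023), and let $A=\mathrm{diag}(2I_{20},I_{20})$. Then $B^{-1}$ has the same spectrum as $B/4$, so $\theta_p=2$ for every $p$. Also $u^\top Bu=1+3Z$ with $Z\sim\mathrm{Beta}(10,10)$. Every $\psi_p$ therefore has risk at least $\Pr(Z<1/3)>0.064$, even with exact covariances. In contrast, $\mathcal I\approx15.77$, and the Gini test with $40$ samples errs with probability below $1.1\times10^{-7}$ for every spectrum.

## 5 Conclusion

We asked which functional of the covariance matrices best separates cause from effect when the spectrum of the cause is arbitrary. For invertible linear mechanisms without noise, Gini's mean difference of the log-eigenvalues is exactly minimax, and $n$ samples suffice to attain the optimum. Its error exponent is an explicit sum over pairs of singular values of the mechanism, typically larger by a factor of order $n$ than that of any $\Delta^{(p)}$.

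We have not shown that the guarantees of Section 3 are optimal. The least favorable spectra are also very ill-conditioned, so other tests may do better under a known bound on the condition number. The minimax test under such a bound, or under substantial noise, remains to be found.
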